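# Strong consistency of the WASP via local likelihood majorants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divide-and-conquer Bayesian methods need a guarantee that the combined posterior finds the true parameter. For the Wasserstein posterior (WASP), this guarantee is the strong consistency theorem of Srivastava, Cevher, Tran-Dinh, and Dunson. That theorem is false under its printed hypotheses, so it cannot be proved verbatim. We prove its entire conclusion under three regularity conditions, and show by counterexample that none of the three can be deleted. The proof divides the likelihood by a local majorant and applies the law of large numbers. It uses no tests, entropy bounds, uniform laws of large numbers, or transport maps. It covers priors that change with the sample size and partitions that are redrawn. Under Wald's conditions, it also covers any number of subsets whose size tends to infinity.

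## 1 Introduction

Posterior sampling becomes expensive when a data set is large. The WASP [11] splits $n$ observations into $K$ subsets of size $m$, raises each subset likelihood to the power $K$ as in [9], and returns the Wasserstein barycenter of the resulting posteriors. Theorem 3.3 of [11], its main theorem, asserts that this barycenter converges almost surely to the point mass at the true parameter. The stated hypotheses are a compact parameter space and a Kullback–Leibler (KL) condition on the priors.

The difficulty lies in the power $K$. A likelihood ratio has expectation at most one, but its $K$th power may have exponentially large expectation. Proposition 3.2 of [11] passes from ordinary to powered posteriors on the ground that $Km\to\infty$. Section 4.2 gives a model in which the ordinary posterior is consistent and the WASP converges to a wrong value. Our comments concern the main text of [11]; we have not consulted its supplement.

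Earlier arguments fall into three groups. The first treats ordinary posteriors using tests [10; 5] or Hellinger affinities [15; 4]. The route described in [11] is modeled on [5] and then uses the transport maps of Agueh and Carlier [1]. The second group controls the likelihood uniformly in the parameter, following Wald [14] and Berk [3]. Miller [8] gives a general version that applies to powered likelihoods with a fixed prior. Together with a uniform law of large numbers, this is the shortest earlier route known to us. The third group proves finer results for the WASP under stronger assumptions: rates from bracketing entropy [12], and normal limits from a Bernstein–von Mises theorem [7].

This article rests on two observations:

(a) Near a false parameter, the likelihood ratio needs a majorant only in $K$th mean. Fubini's theorem then takes the place of uniform control of the likelihood.

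(b) The barycenter is controlled by the average of the subset posteriors, through its minimizing property and the triangle inequality.

Several ingredients are borrowed. The finite cover and the monotone convergence step are Wald's [14], and the majorant relaxes the upper brackets of Barron, Schervish, and Wasserman [2]. Treating numerator and denominator separately goes back to Schwartz [10], and our use of Jensen's inequality follows [5]. Averaging inequalities for the WASP appear in [12]. Li et al. [7] already noted, for convergence in probability, that averaging over subsets removes restrictions on $K$.

## 2 Preliminaries

This section fixes notation and records the one property of barycenters that is needed.

### 2.1 Notations

Let $\Theta\subset\mathbb R^D$ be compact, with Euclidean norm $|\cdot|$. The distributions $P_\theta$ have densities $p_\theta(x)$ that are jointly measurable. The observations $X_1,X_2,\ldots$ are independent with law $P_{\theta_0}$. Write $Ef=Ef(X_1)$, let $\|\cdot\|_q$ be the norm of $L^q(P_{\theta_0})$, and put $\log^\pm u=\max(\pm\log u,0)$. Working on $\{p_{\theta_0}>0\}$, define

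$$
r_\theta=p_\theta/p_{\theta_0},\qquad \mathrm{KL}(\theta)=-E\log r_\theta,\qquad B_\epsilon=\{\theta:\mathrm{KL}(\theta)<\epsilon\}.
$$

Besides basic measure theory and the strong law of large numbers, we use two inequalities.

*Hoeffding's inequality* [6]. If $\xi_1,\ldots,\xi_n$ are independent and centered, and each lies in an interval of length $2M$, then $\Pr(\sum_i\xi_i>ns)\le e^{-ns^2/(2M^2)}$ for $s>0$.

*Pinsker's inequality* [13, Lemma 2.5]. For every $\theta$, $\int(p_\theta-p_{\theta_0})^+dx\le\sqrt{\mathrm{KL}(\theta)/2}$. Since $\log^+u\le(u-1)^+$, it follows that

$$
E\log^-r_\theta=\mathrm{KL}(\theta)+E\log^+r_\theta\le\epsilon+\sqrt\epsilon\qquad(\theta\in B_\epsilon).\tag{1}
$$

### 2.2 Wasserstein distance and barycenter

For probability measures $\mu,\nu$ on $\Theta$, $W_2^2(\mu,\nu)$ is the infimum of $\int|s-t|^2d\tau(s,t)$ over their couplings $\tau$. The metric $W_2$ makes the set of these measures compact. Because $W_2^2(\nu,\delta_a)=\int|t-a|^2d\nu(t)$, convergence to $\delta_a$ in $W_2$ is the same as weak convergence to $\delta_a$.

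Given nonnegative weights $\lambda_k$ summing to one, a barycenter $\overline\nu$ of $\nu_1,\ldots,\nu_K$ is any minimizer of $J(\nu)=\sum_k\lambda_kW_2^2(\nu,\nu_k)$. For $a\in\Theta$, the triangle inequality gives $W_2^2(\overline\nu,\delta_a)\le2W_2^2(\overline\nu,\nu_k)+2W_2^2(\nu_k,\delta_a)$. Averaging over $k$ and using $J(\overline\nu)\le J(\delta_a)$ yields

$$
W_2^2(\overline\nu,\delta_a)\le4\sum_k\lambda_k\int|t-a|^2d\nu_k(t).\tag{2}
$$

In [11] the barycenter is also written as $(\sum_k\lambda_kT_k)\#\nu_1$, where $T_k\#\nu_1=\nu_k$. Every measure of this form satisfies (2), by convexity of $|\cdot-a|^2$. Our theorem therefore applies to either description.

## 3 Contributions and main results

We state the assumptions, then two lemmas, a proposition on the subset posteriors, and the theorem. The proofs are in the supplementary materials below.

### 3.1 The WASP and its assumptions

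The sample size $n=Km$ runs through an infinite set of integers, and $m\to\infty$. The sets $S_1,\ldots,S_K$ have size $m$ and partition $\{1,\ldots,n\}$. They may change arbitrarily with $n$. Random partitions that are independent of the data are covered by conditioning on them.

The $k$th subset posterior is

$$
\rho_k(V)=\frac1{Z_k}\int_V\prod_{i\in S_k}r_t(X_i)^K\,d\Pi_n(t),\tag{3}
$$

where $\Pi_n$ is the prior and $Z_k$ is the normalizing constant. The WASP $\overline\Pi_n$ is a barycenter of $\rho_1,\ldots,\rho_K$. We assume $\lambda_k\le C/K$ for a constant $C$, which is no restriction when $K$ is fixed.

**Definition 3.1** *(Strong consistency)* The WASP is strongly consistent at $\theta_0$ if, almost surely, $\overline\Pi_n$ converges weakly to $\delta_{\theta_0}$.

**Definition 3.2** *(KL condition)* The priors satisfy the KL condition if $b_\epsilon:=\inf_n\Pi_n(B_\epsilon)>0$ for every $\epsilon>0$.

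This is exactly the prior hypothesis of [11], which asks that the numbers $\Pi_n(B_\epsilon)$ be positive and have positive lower limit. We add three conditions.

**(C1)** *Identifiability.* $P_\theta\ne P_{\theta_0}$ for $\theta\ne\theta_0$.

**(C2)** *Continuity.* At least one of the following holds.

- (a) $K$ is fixed and $\theta\mapsto r_\theta$ is a continuous map into $L^K(P_{\theta_0})$.
- (b) Wald's conditions hold: the suprema of $r_t$ over open balls of $\Theta$ are measurable, $E\log^+\sup_{t\in\Theta}r_t<\infty$, and for each $\theta$, $\limsup_{t\to\theta}r_t\le r_\theta$ almost surely. Here $K$ may depend on $n$.

**(C3)** *Changing priors.* Either $\Pi_n$ does not depend on $n$, or there are $\epsilon_0>0$ and an integrable $H$ such that $\log^-r_\theta\le H$ for all $\theta\in B_{\epsilon_0}$.

For example, all three hold in any identifiable model with $\log r_\theta(x)$ continuous in $\theta$ and $E\sup_\theta|\log r_\theta|<\infty$. For such models the theorem below is the assertion of [11], for every prior sequence and weight vector admitted there.

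### 3.2 Consistency of the WASP

**Definition 3.3** *(Majorant)* A majorant for a Borel set $V\subset\Theta$ is a function $w>0$, not depending on $n$, such that $\log w$ is integrable and, for every $K$ in use,

$$
E\log w<0,\qquad E(r_t/w)^K\le1\quad\text{for all }t\in V.\tag{4}
$$

**Lemma 3.1** *Under (C1) and (C2), every $\theta\ne\theta_0$ has an open neighborhood with a majorant.*

Informally, products of $w$ decay exponentially, and what remains of the powered likelihood has mean at most one. The next lemma makes this decay available on most subsets. Define

$$
D_n(f)=\frac1n\sum_{k=1}^K\Big|\sum_{i\in S_k}\{f(X_i)-Ef\}\Big|.
$$

**Lemma 3.2** *If measurable functions $f_n$ satisfy $|f_n|\le H$ with $EH<\infty$, then $D_n(f_n)\to0$ almost surely.*

When $K$ and the function are fixed and each subset grows by receiving new observations, this is just the ordinary strong law.

**Proposition 3.1** *Suppose that the KL condition holds, that all $Z_k$ are almost surely finite, and that $V$ has a majorant. Then $K^{-1}\sum_k\rho_k(V)\to0$ in probability. Under (C3), the convergence is almost sure.*

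A finite cover and (2) turn this local statement into the main result.

**Theorem 3.1** *Let $\Theta$ be compact and let the KL condition, (C1), and (C2) hold. Then the subset posteriors are almost surely well defined, and $W_2(\overline\Pi_n,\delta_{\theta_0})\to0$ in probability. If (C3) also holds, then the WASP is strongly consistent at $\theta_0$.*

The proof bounds all barycenters by one measurable quantity, so the choice of barycenter does not matter.

## 4 Counterexamples

Each example has compact $\Theta$, satisfies the KL condition and two of (C1)–(C3), and fails strong consistency. Each therefore contradicts Theorem 3.3 of [11] as printed.

### 4.1 Identifiability

Let $\Theta=\{\theta_0,\theta_1\}$ with $P_{\theta_1}=P_{\theta_0}$, and use the uniform prior. Every subset posterior equals the prior, and so does the WASP. The same two-point prior shows that (C1) is necessary in any model for which the conclusion holds for all admissible priors.

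### 4.2 Powered likelihoods

This example uses densities that concentrate on the observed points, a device familiar from [2]. Fix $K\ge2$ and $\theta_0=0$. Let $P_0$ be uniform on $[0,1]$ and $P_1$ uniform on $(1,2]$.

At level $j\ge1$, cut $[0,1]$ into $2^{Kj}$ equal cells. For each union $A$ of exactly $j$ cells, form the density that equals $2^{j+1}$ on $A$, vanishes on $[0,1]\setminus A$, and spreads the remaining mass uniformly on $(1,2]$. This is possible because the mass on $A$ is $j2^{j+1-Kj}\le1$. Level $j$ has at most $2^{Kj^2}$ members.

List these densities level by level and give the $l$th one the parameter $1+1/l$. The space $\Theta=\{0,1\}\cup\{1+1/l:l\ge1\}$ is compact, and its only limit point is $1$. The prior puts mass $1/2$ at $0$ and spreads mass $2^{-j-1}$ equally over level $j$. The KL condition, (C1), and (C3) hold.

We have $r_1=0$, and at level $j$,

$$
Er_\theta^q=j\,2^{q(j+1)-Kj}.
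$$

Hence $\theta\mapsto r_\theta$ is continuous in $L^q$ for every $1\le q<K$. In particular, the ordinary posterior is strongly consistent, by Theorem 3.1 with one subset. The powered posteriors exist, because $Z_k\ge1/2$ and $EZ_k=\frac12+\sum_j2^{-j-1}(j2^K)^m<\infty$.

However, the $m$ observations of any subset lie in some set $A$ of level $m$. The corresponding parameter contributes at least

$$
2^{-m-1}\,2^{-Km^2}\,2^{Km(m+1)}=2^{(K-1)m-1}
$$

to $Z_k$, while $\theta_0$ contributes $1/2$. Thus $\rho_k(\{0\})\to0$.

For a fixed $A$, the probability that some subset lies inside $A$ is at most $KP_0(A)^m$, which is summable in $m$. Almost surely, then, each fixed parameter $1+1/l$ eventually has posterior mass zero. Every $\rho_k$ therefore tends to $\delta_1$, and (2) gives $\overline\Pi_n\to\delta_1$ almost surely. In particular, the exponent $K$ in (C2)(a) cannot be lowered.

### 4.3 Changing priors

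Fix $K\ge1$ and use equal weights. Let $\Theta=\{0\}\cup\{1/j:j\ge1\}$ and $\theta_0=0$. Let $P_0$ be uniform on $[0,1]$ and $P_1$ uniform on $[0,2]$. For $j\ge2$, let $p_{1/j}$ equal $e^{-j}$ on $I_j=(1/(j+1),1/j]$ and $1$ on the rest of $[0,1]$, with the remaining mass uniform on $(1,2]$.

Condition (C1) holds. So do both forms of (C2), since $r_\theta\le1$ and $r_{1/j}\to r_0$ pointwise. Also $\mathrm{KL}(1/j)=1/(j+1)$, so the priors

$$
\Pi_n\propto\delta_{1/m}+\delta_1+e^{-n}\delta_0\qquad(n=Km,\ m\ge2)
$$

satisfy the KL condition.

By the second Borel–Cantelli lemma, almost surely $0<X_i\le1/i$ for infinitely many $i\ge2$. Each such $X_i$ lies in $I_m$ for some $m\ge i$. At $n=Km$, the subset containing $i$ gives relative weight $2^{-n}$ to the parameter $1$, and at most $e^{-n}$ to each of $0$ and $1/m$. Its posterior mean thus tends to $1$ along a subsequence. On that subsequence,

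$$
J(\delta_0)-J(\overline\Pi_n)\ge J(\delta_0)-J(\delta_{1/K})=\frac2{K^2}\sum_k\int t\,d\rho_k(t)-\frac1{K^2}\ge\frac1{K^2}-o(1).
$$

Since $\Theta$ has diameter one, the left side is at most $2W_2(\overline\Pi_n,\delta_0)$. Almost sure convergence fails, although Theorem 3.1 gives convergence in probability.

## 5 Discussion

Consistency of the WASP reduces to the two inequalities in (4), each involving a single observation. Because the second is only a moment bound, the proof reaches models where uniform control of the likelihood is impossible. For instance, take $p_\theta(x)\propto d(x,\theta)^{-a}$ on $[0,1]$, where $d$ is distance modulo one, $\theta\in[0,1/2]$, and $0<a<1/K$. The likelihood is unbounded once an observation falls in $\Theta$. Yet (C2)(a) holds, because $p_{\theta_0}$ is bounded below and translation is continuous in $L^K$.

The proof also accepts assumptions of the kind used in [12] in place of (C1) and (C2). Suppose that the Hellinger bracketing numbers are finite and that, outside each neighborhood of $\theta_0$, $E\sqrt{r_t}\le1-2\gamma$ for some $\gamma>0$. Let $u$ be the upper end of a bracket of size $\gamma$ containing such a $p_t$, and put $w=u/p_{\theta_0}+\gamma^2/4$. The Cauchy–Schwarz inequality gives $E\sqrt w\le1-\gamma/2$, so $E\log w<0$ by Jensen's inequality. Thus $w$ is a majorant for the parameters in that bracket.

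We do not claim that (C2) and (C3) are necessary in every model. We also obtain no rates or normal limits, for which the longer arguments of [12; 7] are still needed.

## Supplementary materials

### A Proof of Lemma 3.1

Let $\eta>0$. Under (C2)(a), take

$$
V=\{t:\|r_t-r_\theta\|_K<\eta^2\},\qquad w=(1+\eta)(r_\theta+\eta).
$$

Since $r_t/(r_\theta+\eta)\le1+|r_t-r_\theta|/\eta$, we have $\|r_t/w\|_K\le1$ for $t\in V$. Under (C2)(b), the same bound holds for all $K$ with $V=\{t:|t-\theta|<\eta\}$ and $w=\eta+\sup_{t\in V}r_t$.

In both cases $w\ge\eta$ and $E\log^+w<\infty$, and $w$ decreases to $r_\theta$ almost surely as $\eta\downarrow0$. By monotone convergence, $E\log w\downarrow-\mathrm{KL}(\theta)$. This limit lies in $[-\infty,0)$ by (C1), so a small $\eta$ gives (4). ∎

### B Proof of Lemma 3.2

Fix $M>0$, and put $u_n=f_n1\{H\le M\}$ and $H_M=H1\{H>M\}$. Choosing one sign for each subset expresses $nD_n(u_n)$ as the maximum of $2^K$ sums of $n$ independent centered variables. Hoeffding's inequality gives, for $s>0$,

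$$
\Pr\{D_n(u_n)>s\}\le2^Ke^{-ns^2/(2M^2)}.
$$

This is summable because $K=o(n)$, so $D_n(u_n)\to0$ almost surely. Moreover,

$$
D_n(f_n)\le D_n(u_n)+\frac1n\sum_{i=1}^nH_M(X_i)+EH_M.
$$

By the strong law, $\limsup_nD_n(f_n)\le2EH_M$ almost surely. Let $M\to\infty$ through the integers. ∎

### C Proof of Proposition 3.1

Let $w$ be the majorant, write $E\log w=-2c<0$, and fix $\epsilon>0$.

*Denominator.* Put $g_n(x)=\int\log^-r_t(x)\,d\Pi_n(t\mid B_\epsilon)$. Then $Eg_n\le\epsilon+\sqrt\epsilon$ by (1). Restricting the integral defining $Z_k$ to $B_\epsilon$ and applying Jensen's inequality gives, almost surely,

$$
Z_k\ge b_\epsilon\exp\Big\{-K\sum_{i\in S_k}g_n(X_i)\Big\}>0.\tag{5}
$$

*Numerator.* The integral in (3) equals $Y_k\prod_{i\in S_k}w(X_i)^K$, where

$$
Y_k=\int_V\prod_{i\in S_k}\Big\{\frac{r_t(X_i)}{w(X_i)}\Big\}^Kd\Pi_n(t).
$$

Fubini's theorem, independence, and (4) give $EY_k\le1$.

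*Ratio.* Since $n=Km$, we obtain $\rho_k(V)\le b_\epsilon^{-1}Y_k\,e^{n(\Delta_k-2c)}$ with

$$
\Delta_k=\frac1m\Big|\sum_{i\in S_k}\{\log w(X_i)+2c\}\Big|+\frac1m\sum_{i\in S_k}g_n(X_i).
$$

Use this bound when $\Delta_k\le c$, and use $\rho_k(V)\le1<\Delta_k/c$ otherwise. Averaging over $k$ yields

$$
\frac1K\sum_k\rho_k(V)\le\frac{e^{-cn}}{b_\epsilon K}\sum_kY_k+\frac{D_n(\log w)}c+\frac1{cn}\sum_{i=1}^ng_n(X_i).\tag{6}
$$

The first term on the right tends to zero almost surely, because its expectations are summable in $n$. The second does so by Lemma 3.2. The third has mean at most $(\epsilon+\sqrt\epsilon)/c$. Neither $c$ nor the left side of (6) depends on $\epsilon$, so Markov's inequality and $\epsilon\downarrow0$ give convergence in probability.

Now assume (C3). For small $\epsilon$, the $g_n$ have a common integrable bound: either they are all the same function, or they are at most $H$. By Lemma 3.2, almost surely

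$$
\frac1n\sum_{i=1}^ng_n(X_i)\le Eg_n+D_n(g_n)\le\epsilon+\sqrt\epsilon+o(1).
$$

The upper limit of the left side of (6) is therefore at most $(\epsilon+\sqrt\epsilon)/c$ almost surely. Let $\epsilon\downarrow0$ along a sequence. ∎

### D Proof of Theorem 3.1

Under (C2)(a), $EZ_k\le\sup_t\|r_t\|_K^{n}<\infty$ by compactness. Under (C2)(b), $Z_k\le\prod_{i\in S_k}\sup_tr_t(X_i)^K<\infty$ almost surely. The bound (5) uses only the KL condition and gives $Z_k>0$. Thus (3) is well defined.

Fix $s>0$. By Lemma 3.1, the compact set $\{t\in\Theta:|t-\theta_0|\ge s\}$ is covered by finitely many sets $V_1,\ldots,V_L$ that have majorants. By (2) and $\lambda_k\le C/K$,

$$
W_2^2(\overline\Pi_n,\delta_{\theta_0})\le4s^2+4C\,(\operatorname{diam}\Theta)^2\sum_{l=1}^L\frac1K\sum_k\rho_k(V_l).
$$

By Proposition 3.1, the last term tends to zero in probability, and almost surely under (C3). Letting $s\downarrow0$ along a sequence proves both assertions. ∎
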